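# ON THE BEST DIMENSION-FREE RATE OF DUAL SCHEMES IN STATE-CONSTRAINED LINEAR-QUADRATIC CONTROL

Claude

*Autonomous unpublished manuscript*

A linear system with a quadratic control cost is considered. Convex state constraints are imposed at finitely many points, at which the states can be prescribed independently. The system is known, the constraints are accessible only through convex subproblems posed at single points, and error bounds must hold for any number of copies of the system coupled by the constraints. For every such system the least worst-case error after $k$ rounds of subproblems is shown to be exactly $((\kappa-1)/(\kappa+1))^k$. Here $\kappa$ is the least condition number of the control-to-state map obtainable by pointwise weights. The number of single subproblems needed by randomized methods is also estimated from both sides, within a factor which tends to 2 as the mean of certain local condition numbers grows. The results are applied to sampled problems of Bolza and to the discretized heat equation.

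## 0. INTRODUCTION

Let $\Pi$ be the control-to-state map of a linear system, and let a convex functional $f$ contain the state constraints and the state cost. If the system equation in the problem

$$\tfrac12|u|^2+f(\Pi u)\to\inf \tag{0.1}$$

is perturbed by elements of a space $V$, one obtains the Fenchel dual

$$-\tfrac12|\Pi^*p|^2-f^*(-p)\to\sup\quad\text{subj. to } p\in V^*. \tag{0.2}$$

Outrata and Jarušek [10] pointed out a conflict in the choice of $V$. In a space of $L_2$ type the dual cost is evaluated point by point, but (0.2) may have no solution. In the space of trajectories a solution exists, but the pointwise structure is lost. They related (0.2) to a second dual, obtained by perturbing the control. Under stability and strict convexity assumptions they deduced that the adjoint states of maximizing sequences converge weakly, and they recommended solving the dual by gradient or subgradient methods.

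It is natural to ask what this conflict costs, and whether some better method avoids the cost. We answer this for $f(y)=\sum_{i=1}^Nf_i(y_i)$ and a surjective $\Pi$. A method may use $\Pi$ in any way. It learns about $f_i$ through *queries*, each of which minimizes $f_i+\varphi$ for a convex function $\varphi$ of its choice. The estimates are dimension-free, in the sense that they must hold for any number of identical systems coupled through the $f_i$. The two main results are as follows.

* If all $N$ points are queried simultaneously, the best worst-case error after $k$ rounds, for optimal controls of norm at most 1, equals $((\kappa-1)/(\kappa+1))^k$. The number $\kappa$ is the least distortion between the norm of trajectories and a weighted $L_2$ norm (Theorem 3.1). So the best pointwise choice of $V$ determines the rate of the best method of any kind.
* If the points are queried one at a time and randomization is allowed, accuracy $\varepsilon$ requires between $\frac12\sum(\kappa_i-1)\ln\frac1\varepsilon$ and $\lceil\sum(\kappa_i+1)\ln\frac1\varepsilon\rceil$ queries. Here $\kappa_i$ is the norm of the $i$-th coordinate projection in the space of trajectories (Theorem 3.2).

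The closest earlier result is due to Giselsson and Boyd [6]. They obtained the factor $(\kappa-1)/(\kappa+1)$ for Peaceman–Rachford splitting, showed by examples that their bound for this method is sharp, and proposed to choose a diagonal metric by minimizing the condition number. Lower bounds for whole classes of methods go back to [9]; cf. [4] for exact values, [17] for proximal queries, and [2], [13] for rounds of local computations. In those works the coupling is a consensus constraint, or the quadratic part is chosen by the adversary. Here the system is arbitrary, fixed and known. To my knowledge, neither the lower bounds nor the randomized upper bound were available in this form.

Methods which read an explicit description of the constraints lie outside our model. For scalar bounds such methods are studied in [3], [11], [12].

The following notation is used. For a Hilbert space $X$ and $m\le\infty$, $X^m$ is the space of matrices with $m$ columns from $X$, and $|x|^2$ is the sum of the squared norms of the columns. Operators on $X$ act from the left, numerical matrices and vectors from the right. The operator norm is $\|\cdot\|$. We identify $R^s$ with the real sequences supported in the first $s$ places. We write $a\asymp b$ if $a/b$ lies between two positive constants.

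## 1. THE PROBLEM POSED

We study the problem

$$(\mathscr P)\qquad \tfrac12|u|^2+\sum_{i=1}^Nf_i(\Pi_iu)\to\inf\quad\text{subj. to } u\in U^m$$

under the following assumptions.

(i) $U$ is a real Hilbert space, $Y_1,\dots,Y_N$ are nonzero Euclidean spaces, and $Y=Y_1\times\dots\times Y_N$.

(ii) $\Pi=(\Pi_1,\dots,\Pi_N)$ is a continuous linear map of $U$ onto $Y$.

(iii) The number $m$ of copies is finite, and each $f_i$ is a proper, convex, lower semicontinuous function on $Y_i^m$.

The columns of the unique solution $\hat u$ are orthogonal to $\ker\Pi$. We may therefore suppose that $\Pi$ is bijective. Put $D=\Pi^{-1}$, let $D_i$ be its restriction to $Y_i$, and put $P_i=D_i\Pi_i$. Then

$$\Pi_iD_i=I,\qquad P_iP_j=\delta_{ij}P_i,\qquad \sum_iP_i=I. \tag{1.1}$$

In the state variable the problem reads $\frac12|Dy|^2+\sum f_i(y_i)\to\inf$. Hence

$$-D_i^*\hat u\in\partial f_i(\Pi_i\hat u),\qquad i=1,\dots,N, \tag{1.2}$$

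and $\hat p=D^*\hat u$ solves (0.2).

A *query at the point $i$* is a finite convex function $\varphi$ on $Y_i^m$. The answer is the minimizer of $f_i+\varphi$ of least norm together with the minimal value, or the information that no minimizer exists. A *round* consists of simultaneous queries, one at each point. Linear functions $\varphi$ give the dual cost and its subgradients. Quadratic ones give the proximal maps of $f_i$ and $f_i^*$ in any metric.

A *method* knows $\Pi$ and $m$. It chooses its queries and its output $\tilde u$ by arbitrary measurable rules from the earlier answers and a random seed. We define

$$e_k=\sup_m\ \inf_{\text{methods}}\ \sup_{f:\ |\hat u|\le1}\big(\mathsf E|\tilde u-\hat u|^2\big)^{1/2}, \tag{1.3}$$

where the infimum is taken over methods using $k$ rounds. The number $e_k'$ is defined in the same way for methods using $k$ single queries at points of their choice.

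Let $W=\operatorname{diag}(W_1,\dots,W_N)$ run through the positive definite block diagonal operators on $Y$. We put

$$\kappa=\min_W\|W^{1/2}\Pi\|\,\|DW^{-1/2}\|,\qquad \varrho=\frac{\kappa-1}{\kappa+1}, \tag{1.4}$$

$$\kappa_i=\|P_i\|\ge1,\qquad K_\pm=\sum_i(\kappa_i\pm1). \tag{1.5}$$

The minimum is attained, because the product is invariant under scalar multiples of $W$ and tends to infinity with the condition number of $W$.

The two factors in (1.4) express the conflict described above. Give the perturbations the norm $|W^{1/2}y|$. Then the square of the first factor is the Lipschitz constant of the gradient of $\frac12|\Pi^*p|^2$. The second factor is the best constant bounding the dual norm of $\hat p$ by $|\hat u|$.

A change of coordinates $y_i\mapsto W_i^{1/2}y_i$ alters neither $\kappa$ nor the $P_i$. Multiplication of the $y_i$ by numbers $s_i\in[-1,1]$ increases none of the norms $|W^{1/2}y|$, and so

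$$\Big\|\sum_is_iP_i\Big\|\le\kappa. \tag{1.6}$$

As a simple example take $\dot x=u$, $x(0)=0$, $U=L_2[0,1]$ and $\Pi_iu=x(i/N)$. Here $m$ is just the dimension of the state. We have $D^*D=NT$, where $T$ is tridiagonal with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Let $W$ be the diagonal of $T$. The equation $Ty=\lambda Wy$ has the solutions

$$y_i=\sin i\vartheta,\qquad \lambda=1-\cos\vartheta,\qquad \vartheta=\frac{(2j-1)\pi}{2N},\quad j=1,\dots,N.$$

The two extreme eigenvectors differ by alternating signs. Thus (1.4) and (1.6) give the same bound (cf. [5]), and

$$\kappa=\cot\frac{\pi}{4N},\qquad \varrho=\tan\Big(\frac\pi4-\frac\pi{4N}\Big). \tag{1.7}$$

Moreover, $\kappa_i=\sqrt{2i}$ for $i<N$ and $\kappa_N=\sqrt N$.

## 2. A COMBINED SCHEME

For $u\in U^m$, one query at $i$ yields

$$y_i'=\arg\min_y\big[f_i(y)+\tfrac12|y-\Pi_iu+D_i^*u|^2\big],\qquad r_i=\Pi_iu-y_i'.$$

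Write $r=(r_i)$. A proximal gradient step of unit length for (0.2) replaces $u$ by $u-\Pi^*r$. The same step for the problem in the state variable, from which the second dualization of [10] starts, replaces $u$ by $u-Dr$. We shall use the sum of the two corrections. Such directions occur in the projection methods of He [8] and of Solodov and Tseng [16]. Put

$$L=\Pi+D^*,\qquad L_i=\Pi_i+D_i^*.$$

**Lemma 2.1.** The error $d=u-\hat u$ satisfies

$$\langle L_id,r_i\rangle\ge|r_i|^2+\langle P_id,d\rangle. \tag{2.1}$$

Proof. We have $r_i-D_i^*u\in\partial f_i(y_i')$. By (1.2) and the monotonicity of $\partial f_i$,

$$\langle r_i-D_i^*d,\ \Pi_id-r_i\rangle\ge0.$$

This is (2.1). □

**Proposition 2.1.** Choose coordinates in the $Y_i$, according to (1.4), so that the spectrum of $\Pi^*\Pi$ lies in $[1/\kappa,\kappa]$. Then the step

$$u^+=u-\eta L^*r,\qquad \eta=\frac{2\kappa}{(\kappa+1)^2},$$

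uses one round and satisfies $|u^+-\hat u|\le\varrho\,|u-\hat u|$.

Proof. Since $L^*L=\Pi^*\Pi+2I+(\Pi^*\Pi)^{-1}$, we have $\|L\|^2\le\kappa+2+1/\kappa=2/\eta$. Summation of (2.1) gives $\langle Ld,r\rangle\ge|r|^2+|d|^2$. Hence

$$|u^+-\hat u|^2\le|d|^2-2\eta(|r|^2+|d|^2)+2\eta|r|^2=\varrho^2|d|^2.\qquad\square$$

For single queries we use other coordinates. With $G_i=\Pi_i\Pi_i^*$ and $H_i=D_i^*D_i$, the equation $W_iG_iW_i=H_i$ has the positive definite solution

$$W_i=G_i^{-1/2}\big(G_i^{1/2}H_iG_i^{1/2}\big)^{1/2}G_i^{-1/2}.$$

After the change $y_i\mapsto W_i^{1/2}y_i$ we have $G_i=H_i$.

**Proposition 2.2.** Let $G_i=H_i$ for all $i$. Choose $i$ with probability $(\kappa_i+1)/K_+$ and put

$$u^+=u-\frac{L_i^*r_i}{\kappa_i+1}.$$

This step uses one query and satisfies $\mathsf E|u^+-\hat u|^2\le(1-2/K_+)\,|u-\hat u|^2$.

Proof. The number $\kappa_i^2$ is the largest eigenvalue of $G_iH_i$, so $\|G_i\|=\kappa_i$. By (1.1), $L_iL_i^*=2G_i+2I$, whence $\|L_i\|^2=2(\kappa_i+1)$. Now (2.1) gives

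$$|u^+-\hat u|^2\le|d|^2-\frac{2}{\kappa_i+1}\langle P_id,d\rangle.$$

The last inner product may be negative. In the expectation, however, the weights $\kappa_i+1$ cancel, and $\sum P_i=I$. □

**Remark.** The known bounds for accelerated coordinate methods (cf. [1]) are proportional to $\|D\|\sum\|\Pi_i\|$ for (0.2), and to $\|\Pi\|\sum\|D_i\|$ for the problem in the state variable. Both are at least $\sum\kappa_i$, and both may be much larger. Take $Y_i=R$, $N$ even, orthonormal vectors $a,b$ with entries $\pm N^{-1/2}$, and

$$\Pi\Pi^*=I+(N-1)aa^T-(1-1/N)bb^T.$$

Then $\kappa_i=1+(1-1/N)^2$, so that $K_+<3N$, whereas both quantities above exceed $N^{3/2}$.

## 3. LOWER ESTIMATES

We first reduce lower estimates to linear algebra. The device of hiding directions by a random isometry and a small tolerance is known, cf. [17].

A *pattern* is an at most countable family of conditions $(i,v,c)$, where $c\in Y_i$ and $v$ is a finitely supported real sequence. Each condition stands for the equation $\Pi_iuv=c$ for $u\in U^\infty$. We require that each $R^s$ contain the vectors $v$ of only finitely many conditions. We also require that the equations have a common solution, and that the solution $\bar u$ of least norm satisfy $|\bar u|=1$.

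A subspace $Z$ of some $R^s$ *separates at $i$* if every condition $(i,v,c)$ satisfies either $v\in Z$, or $v\perp Z$ and $c=0$.

Both kinds of methods work in stages. Each stage addresses a set $J$ of points, which consists of all points or of a single one. A *history* is a finite sequence $h$ of such sets.

**Lemma 3.1.** Let a pattern be given. To every history $h$ of length at most $k$ let a subspace $Z(h)$ of some $R^s$ be assigned, with $Z(\emptyset)=\{0\}$. Suppose that, whenever $h$ is followed by $J$ and $i\in J$, some subspace between $Z(h)$ and $Z(h,J)$ separates at $i$. Then the corresponding error $e_k$ or $e_k'$ is at least

$$\min_h|\bar u\,T_h|,$$

where $h$ runs through the histories of length $k$ and $T_h$ is the orthogonal projector onto $Z(h)^\perp$.

The bound remains valid if the $f_i$ are restricted to indicator functions of compact convex sets $C_i$ for which some $u$ satisfies $\Pi_iu\in\operatorname{int}C_i$ for all $i$ (the Slater condition). Surjectivity of $\Pi$ is not needed.

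Proof. Take $s$ so large that all the finitely many subspaces involved lie in $R^s$. Retain only the conditions with $v\in R^s$, and relax them to $|\Pi_iuv-c|\le1/s$. Let $u_s$ be the solution of least norm of these inequalities. Then $u_s\in U^s$ and $|u_s|\le1$. As $s\to\infty$, the solution sets are closed, convex, and decrease to the solution set of the pattern. Therefore $u_s\to\bar u$ in norm.

Let $m>s$, let $Q$ be an $m\times s$ matrix with orthonormal columns, and put

$$C_i=\{y\in Y_i^m:\ |y|\le\|\Pi\|+1,\ \ |yQv-c|\le1/s\ \text{ for all retained }(i,v,c)\}.$$

The first $s$ columns of $\bar u$, multiplied by $Q^T$, form a Slater point. If $u$ is feasible, then $uQ$ satisfies the relaxed conditions, so $|u|\ge|uQ|\ge|u_s|$. Since $u_sQ^T$ is feasible, $\hat u=u_sQ^T$.

Fix a method with seed $\omega$. We may suppose that $|\tilde u|\le1$, since projecting onto the unit ball does not increase the error. Let $Q$ be uniformly distributed and independent of $\omega$.

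Let $Z\subset R^s$ be a subspace and let $v\in R^s$ be orthogonal to it. Given $Q|_Z$, the vector $Qv$ is uniformly distributed on the sphere of radius $|v|$ in $(QZ)^\perp$. Consequently, every matrix $x$ with $m$ columns which is determined by $(\omega,Q|_Z)$ satisfies

$$\mathsf E\big[\,|xQv|^2\ \big|\ \omega,Q|_Z\big]\le\frac{|x|^2|v|^2}{m-s}. \tag{3.1}$$

We introduce an auxiliary run of the method. For a query at $i$, take the separating subspace $Z$ provided by the hypothesis. Compute the answer from the larger set which is defined like $C_i$, but only by the conditions with $v\in Z$. This set depends on $Q|_Z$ alone.

By induction, the event that the auxiliary run begins with $h$ is determined by $(\omega,Q|_{Z(h)})$. On this event the same is true of the answers received so far, of the next set $J$ and of the next queries. The next answer $y$ at $i$ is thus determined by $(\omega,Q|_Z)$, and $|y|\le\|\Pi\|+1$.

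Every omitted condition has $v\perp Z$ and $c=0$. By (3.1) and Chebyshev's inequality, the probability that some answer violates some omitted condition is at most $C/(m-s)$. The constant $C$ depends neither on $m$ nor on the method. If there is no violation, every auxiliary answer lies in the smaller set $C_i$, and so it is also the least-norm minimizer over $C_i$. The auxiliary run then coincides with the true one.

If the auxiliary run has the history $h$, its output satisfies

$$|\tilde u-u_sQ^T|\ge|(\tilde uQ-u_s)T_h|\ge|u_sT_h|-|\tilde uQT_h|.$$

By (3.1) the last term has mean square at most $s/(m-s)$. All errors are at most 2. Hence the expected error of the true run is at least

$$\min_h|u_sT_h|-\Big(\frac{s}{m-s}\Big)^{1/2}-\frac{2C}{m-s}.$$

For some fixed $Q$ the expectation over $\omega$ obeys the same bound. It remains to let $m\to\infty$ and then $s\to\infty$. □

The patterns will be built from the operators

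$$Su=\sum_iP_i\,u\,O_i,\qquad u\in U^n, \tag{3.2}$$

where $O_1,\dots,O_N$ are orthogonal $n\times n$ matrices. The next lemma is a finite-dimensional form of the similarity theorem for completely bounded homomorphisms [7]. We derive it from the optimality condition for block scaling, cf. [15].

**Lemma 3.2.** There exist $n$ and $O_1,\dots,O_N$ such that $\|S\|\ge\kappa$.

Proof. Choose coordinates in which $W=I$ is optimal in (1.4). Let $\lambda_+$ and $\lambda_-$ be the largest and the least eigenvalue of $G=\Pi\Pi^*$, with eigenspaces $E_\pm$. Then $\kappa^2=\lambda_+/\lambda_-$. Let $\mathscr X_\pm$ be the set of block diagonal parts of the positive semidefinite operators with trace 1 and range in $E_\pm$. Both sets are convex and compact.

Suppose that they are disjoint. Separating them and subtracting a multiple of $I$, we find a symmetric block diagonal $A$ whose quadratic form is negative definite on $E_+$ and positive definite on $E_-$. The derivative of $(I+tA)G(I+tA)$ at $t=0$ has the quadratic form $2\lambda_\pm\langle Ax,x\rangle$ on $E_\pm$. For small $t>0$ the largest eigenvalue therefore decreases and the least one increases. This contradicts the optimality of $W=I$.

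Thus $\mathscr X_+$ and $\mathscr X_-$ meet. Factorizing the two operators, we obtain $x,z\in Y^n$ with columns in $E_+$ and $E_-$, respectively, such that $|x|=|z|=1$ and $x_ix_i^T=z_iz_i^T$ for all $i$. Hence $z_i=x_iO_i$ with orthogonal matrices $O_i$. Then $S(Dx)=Dz$, while $|Dx|^2=1/\lambda_+$ and $|Dz|^2=1/\lambda_-$. □

The following construction turns any operator (3.2) into a pattern whose solution decays exactly geometrically.

**Lemma 3.3.** Let $\sigma=\|S\|>1$ and $q=(\sigma-1)/(\sigma+1)$. Let $a,b\in U^n$ be nonzero, with $Sa=\sigma b$ and $S^*b=\sigma a$. Put $w=(a,b)\in U^{2n}$ and

$$B_i=\frac1{\sqrt2}\begin{pmatrix}I\\O_i^T\end{pmatrix},\qquad F_i=\frac1{\sqrt2}\begin{pmatrix}I\\-O_i^T\end{pmatrix}.$$

Consider the square summable sequences of *layers* $w_1,w_2,\ldots\in U^{2n}$ which satisfy

$$\Pi_iw_1B_i=\Pi_iwB_i,\qquad \Pi_i(w_{l+1}B_i-w_lF_i)=0\qquad(l\ge1,\ 1\le i\le N). \tag{3.3}$$

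The one of least norm is $\bar w_l=q^{l-1}w$.

Proof. As $D_i$ is injective, $\Pi_i$ may be replaced by $P_i$ in (3.3). Apply $P_i$ to $Sa=\sigma b$ and $P_i^*$ to $S^*b=\sigma a$. By (1.1),

$$P_ibO_i^T=\sigma^{-1}P_ia,\qquad P_i^*bO_i^T=\sigma P_i^*a.$$

Since $\sqrt2\,wB_i=a+bO_i^T$ and $\sqrt2\,wF_i=a-bO_i^T$, it follows that

$$P_iwF_i=q\,P_iwB_i,\qquad P_i^*wF_i=-q\,P_i^*wB_i. \tag{3.4}$$

The first relation shows that $\bar w$ solves (3.3).

Let $g$ be a square summable solution of the homogeneous equations. The square matrix $(B_i,F_i)$ is orthogonal, so (1.1) gives

$$\langle\bar w,g\rangle=\sum_i\sum_{l\ge1}\Big[\langle P_i^*\bar w_lB_i,\,P_ig_lB_i\rangle+\langle P_i^*\bar w_lF_i,\,P_ig_lF_i\rangle\Big].$$

The series converges absolutely. Its first term vanishes for $l=1$. By (3.4) and the equation $P_ig_lF_i=P_ig_{l+1}B_i$, the second term with index $l$ cancels the first term with index $l+1$. Thus $\langle\bar w,g\rangle=0$. □

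**Theorem 3.1.** Under assumptions (i)–(iii),

$$e_k=\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\qquad\text{for all }k\ge1.$$

The upper bound is attained by a deterministic method for every $m$. The lower bound holds, in the limit $m\to\infty$, already for compact convex state constraints satisfying the Slater condition.

Proof. Proposition 2.1, started from $u=0$, gives $e_k\le\varrho^k$.

Let $\kappa>1$. Take $S$ from Lemma 3.2, so that $q\ge\varrho$, and scale $w$ so that $|\bar w|=1$. The columns of the equations (3.3) form a pattern. To the history of $j$ rounds we assign the space $Z_j$ of coordinates of the first $j$ layers.

Let $Z_{j,i}$ be spanned by $Z_{j-1}$ and by the columns of $B_i$ placed in layer $j$. It contains the vectors of the first $j$ matrix equations at the point $i$, including the inhomogeneous one. The vectors of the other equations at $i$ are orthogonal to it, because $B_i^TF_i=0$. Hence $Z_{j,i}$ separates at $i$, and $Z_{j-1}\subset Z_{j,i}\subset Z_j$. Lemma 3.1 yields

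$$e_k^2\ge\sum_{l>k}|\bar w_l|^2=q^{2k}\ge\varrho^{2k}.\qquad\square$$

**Remark.** The proof is unchanged if a round may contain any fixed number of simultaneous queries at each point.

**Theorem 3.2.** Under assumptions (i)–(iii),

$$\exp(-2k/K_-)\le e_k'\le\exp(-k/K_+)\qquad\text{for all }k\ge1,$$

where the left-hand side is read as 0 if $K_-=0$.

Proof. The upper bound follows from Proposition 2.2.

Fix $i$ with $\kappa_i>1$ and split $U$ into the range of $P_i$ and its orthogonal complement. Then

$$P_i=\begin{pmatrix}I&X\\0&0\end{pmatrix},\qquad 2P_i-I=\begin{pmatrix}I&2X\\0&-I\end{pmatrix},\qquad \|X\|^2=\kappa_i^2-1.$$

The singular value decomposition of $X$ gives $\|2P_i-I\|=\kappa_i+\sqrt{\kappa_i^2-1}$. We apply Lemma 3.3 with $n=1$, $O_i=1$ and $O_j=-1$ for $j\ne i$. Then $S=2P_i-I$ and $q^2=(\kappa_i-1)/(\kappa_i+1)$.

Here $B_j=F_i$ and $F_j=B_i$ for $j\neq i$. Therefore no equation of (3.3) links the columns

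$$u_1=w_1B_i,\quad u_2=w_2F_i,\quad u_3=w_3B_i,\quad u_4=w_4F_i,\ \dots$$

with the complementary ones. The equations for these columns are

$$\Pi_iu_1=c,\qquad \Pi_i(u_{2l+1}-u_{2l})=0,\qquad \Pi_j(u_{2l}-u_{2l-1})=0\quad(j\ne i), \tag{3.5}$$

where $l\ge1$. By Lemma 3.3 their solution of least norm satisfies $u_{l+2}=q^2u_l$. It is nonzero, since $a+b$ and $a-b$ do not both vanish. We scale $c$ so that its squared norm is $\alpha_i=(\kappa_i-1)/K_-$, and we call (3.5) the $i$-th chain.

All these chains, placed in disjoint sets of columns, form a pattern. If a history $h$ contains $k_i$ queries at the point $i$, let $Z(h)$ be spanned by the first $2k_i$ coordinates of the $i$-th chain, for all $i$. If the next query is at $j$, add the coordinate $2k_j+1$ of the $j$-th chain, provided that this chain exists. By (3.5) the resulting space separates at $j$, and it is contained in $Z(h,\{j\})$.

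Lemma 3.1 now applies. For every history of length $k$, the inequality $\ln\frac{\kappa_i+1}{\kappa_i-1}\le\frac2{\kappa_i-1}$ and Jensen's inequality give

$$|\bar uT_h|^2=\sum_{\kappa_i>1}\alpha_i\Big(\frac{\kappa_i-1}{\kappa_i+1}\Big)^{2k_i}\ge\sum_{\kappa_i>1}\alpha_i\exp\Big(-\frac{4k_i}{\kappa_i-1}\Big)\ge\exp\Big(-\frac{4k}{K_-}\Big).\qquad\square$$

**Corollary.** For $0<\varepsilon<1$, the least $k$ with $e_k'\le\varepsilon$ lies between $\frac12K_-\ln\frac1\varepsilon$ and $\lceil K_+\ln\frac1\varepsilon\rceil$.

Assumption (ii) fails, for instance, in a discrete-time system whose controls and states are all constrained separately. The next assertion shows that no uniform dimension-free rate exists in such a case. The supremum in (1.3) is then taken over feasible problems.

**Proposition 3.1.** Let every $\Pi_i$ be surjective and let $\Pi$ not be surjective. Then $e_k=e_k'=1$ for all $k$.

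Proof. The output $\tilde u=0$ gives the upper bound. There is $p\ne0$ with $\sum\Pi_j^*p_j=0$. Choose $i$ with $p_i\ne0$. Then

$$g=\Pi_i^*p_i=-\sum_{j\ne i}\Pi_j^*p_j\ne0.$$

Take those equations (3.5) which involve only the first $s$ columns, with $c=\Pi_ig$. They imply $\langle g,u_l\rangle=|g|^2$ for $l\le s$. Hence their solution of least norm is $u_1=\dots=u_s=g$. After normalization, the subspaces of the preceding proof give $(e_k')^2\ge1-2k/s$, and $s$ is arbitrary. Finally, $e_k\ge e_{kN}'$. □

## 4. APPLICATION TO SAMPLED PROBLEMS OF BOLZA

Let $t_i=i/N$. We consider $m$ copies of a system with states in $R^n$ and the problem

$$\tfrac12\int_0^1|u(t)|^2dt+\sum_{i=1}^Nf_i(x(t_i))\to\inf \tag{4.1}$$

subj. to

$$\dot x=Ax+Bu\ \text{ a.e. on }[0,1],\qquad x(0)=0.$$

One of the following assumptions is imposed.

(a) $B=I$ and $A$ is a bounded measurable function of $t$, as in [10]. We put $\nu=1$.

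(b) $A$ and $B$ are constant and form a controllable pair. We let $\nu$ be the least integer for which $(B,AB,\dots,A^{\nu-1}B)$ has rank $n$.

The constants in this section depend only on $A$ and $B$.

**Proposition 4.1.** For all sufficiently large $N$,

$$\kappa\asymp N^\nu,\qquad K_-\asymp K_+\asymp N^{\nu+1/2}.$$

Proof. Let $\Phi_i$ and $\Gamma_i$ be the transition matrix and the controllability Gramian of $[t_{i-1},t_i]$. The map $\Pi$ is surjective and, with $y_0=0$,

$$|Dy|^2=\sum_i|\Gamma_i^{-1/2}(y_i-\Phi_iy_{i-1})|^2. \tag{4.2}$$

Put $\gamma=N^{\nu-1/2}$. There is a unit vector $\xi$ such that, for all $i$ and $x$,

$$\|\Gamma_i^{-1/2}\|\le C\gamma,\qquad |\Gamma_i^{-1/2}x|\ge c\gamma|\langle x,\xi\rangle|. \tag{4.3}$$

In case (a) this is clear, since all eigenvalues of $\Gamma_i$ are of order $1/N$. In case (b) the $\Gamma_i$ coincide. By Seidman's theorem [14], the Gramian $\Gamma$ of an interval of length $\tau$ satisfies $\|\Gamma^{-1/2}\|\asymp\tau^{1/2-\nu}$ as $\tau\to0$. We take for $\xi$ an eigenvector belonging to the least eigenvalue.

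We have $\|\Pi_i\|\le C$ and $\|\Pi\|\le C\sqrt N$, and (4.2) gives $\|D\|\le C\gamma$. Hence $\kappa_i\le C\gamma$ and $\kappa\le C\gamma\sqrt N$.

At any time $t\ge\frac12$ the state $\xi$ can be reached by a control of norm at most $C$. Since $|D_i\xi|\ge c\gamma$, we obtain $\kappa_i\ge c\gamma$ for $t_i\ge\frac12$. This proves the assertion on $K_\pm$.

Finally, let $u$ with $|u|\le C$ reach $\xi$ at time $\frac12$ and vanish afterwards. Then $\langle x(t),\xi\rangle\ge\frac12$ on an interval whose length does not depend on $N$. By (4.2) and (4.3),

$$\Big|\sum_{i\text{ even}}P_iu\Big|^2\ge\sum_{i\text{ even}}|\Gamma_i^{-1/2}x(t_i)|^2\ge cN\gamma^2.$$

Now (1.6) gives $\kappa\ge c\gamma\sqrt N$. □

**Corollary.** Let $N$ be large and $\varepsilon\le\frac12$. In the sense of (1.3), the number of rounds necessary and sufficient for accuracy $\varepsilon$ in (4.1) is of order $N^\nu\ln\frac1\varepsilon$. This amounts to $N^{\nu+1}\ln\frac1\varepsilon$ queries. For single queries with randomization the order is $N^{\nu+1/2}\ln\frac1\varepsilon$.

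In particular, no number of rounds independent of $N$ and $m$ halves the error for all data. For $\dot x=u$, (1.7) gives the exact value $e_k=\tan^k\big(\frac\pi4-\frac\pi{4N}\big)$.

**Remark.** The method of Proposition 2.2 is cheap to carry out here. Its iterates have the form $u=L^*z$, and a step changes one block of $z$. With $G=\Pi\Pi^*$ we have $\Pi u=Gz+z$ and $D^*u=z+G^{-1}z$. The matrix $G^{-1}$ is block tridiagonal by (4.2). By the variation of constants formula, the block $G_{ij}$ is a product of a matrix depending on $i$ and a matrix depending on $j$, on either side of the diagonal. Thus $(Gz)_i$ is obtained from two partial sums, which can be maintained in a binary tree. For fixed $n$, a step costs one query and $O(m\log N)$ arithmetic operations.

## 5. AN EXAMPLE WITH THE HEAT EQUATION

Consider $\partial y/\partial t=\Delta y+u$ in $(0,1)\times(0,1)^n$, with zero initial and Dirichlet data. We use the implicit Euler scheme with the standard difference Laplacian, the space step $1/M$, $M\ge3$, and the time step $1/M^2$. The points $i=(l,z)$ are the $N=M^2(M-1)^n$ nodes of the space-time grid, and $Y_i=R$. In $(\mathscr P)$ the state then has $m$ components, coupled at each node by an arbitrary convex cost or constraint.

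**Proposition 5.1.** With constants depending only on $n$,

$$\kappa\asymp M^2,\qquad K_-\asymp K_+\asymp N\mu,\qquad \mu=\begin{cases}\sqrt M,&n=1,\\ \sqrt{\ln M},&n=2,\\ 1,&n\ge3.\end{cases}$$

Proof. A scalar factor in $\Pi$ affects neither $\kappa$ nor the $\kappa_i$. So we may take

$$(Dy)^l=(I+\Lambda)y^l-y^{l-1},\qquad (\Pi u)^l=\sum_{s=1}^lE^su^{l-s+1},\qquad E=(I+\Lambda)^{-1},$$

where $-\Lambda$ is the Dirichlet Laplacian of the unit lattice. The eigenvalues of $\Lambda$ satisfy $\lambda_j\asymp|j|^2/M^2$ for $j\in\{1,\dots,M-1\}^n$. Its normalized sine eigenvectors have entries bounded by $(2/M)^{n/2}$.

From $\|D\|\le4n+2$ and $\|\Pi\|\le M^2$ we get $\kappa\le CM^2$. Let $\psi$ be the first normalized eigenvector and let $y^l=l\psi$. Then $|Dy|\le CM$. If $y'$ arises from $y$ by replacing the odd time levels by zero, then $|Dy'|\ge|y'|\ge cM^3$. Hence $\kappa\ge cM^2$ by (1.6).

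Next, $\kappa_i=\|\Pi_i\|\,\|D_i\|$, where

$$\|\Pi_{(l,z)}\|^2=\sum_{s=1}^l(E^{2s})_{zz},\qquad (2n+1)^2+1\le\|D_i\|^2\le C.$$

For $1\le s\le M^2$, comparison with Gaussian sums gives

$$\operatorname{tr}E^{2s}=\sum_j(1+\lambda_j)^{-2s}\asymp M^ns^{-n/2},\qquad (E^{2s})_{zz}\le(2/M)^n\operatorname{tr}E^{2s}.$$

As $\sum_{s\le M^2}s^{-n/2}\asymp\mu^2$, we obtain $\kappa_i\le C\mu$ and $\sum\kappa_i^2\ge cN\mu^2$. Therefore $\sum\kappa_i\asymp N\mu$.

Finally, $\|\Pi_{(l,z)}\|\ge E_{zz}\ge1/(2n+1)$. Thus $\kappa_i^2\ge1+(2n+1)^{-2}$, and so $\kappa_i-1\asymp\kappa_i+1$. □

By Theorems 3.1 and 3.2, for $\varepsilon\le\frac12$ the best method working in rounds needs about $M^2\ln\frac1\varepsilon$ queries per node, in every space dimension. The best randomized method with single queries needs about $\mu\ln\frac1\varepsilon$ per node. The latter number is bounded independently of the mesh if and only if $n\ge3$.

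## CONCLUSION

For quadratic control costs and finitely many independent constraint points, the conflict between a stable and a pointwise dual is measured by the single number $\kappa$. Among methods working in rounds and uniformly in the number of copies, none improves on the combined scheme in the best weighted $L_2$ space. Querying the points one at a time may be much cheaper, and its cost is governed by the $\kappa_i$. In both applications $\sum\kappa_i\asymp\|D\|\sum\|\Pi_i\|$. The optimal order is thus that of the known bound for accelerated coordinate ascent on the Fenchel dual, which supports the recommendation of [10].

The lower bounds count queries and require a large number of copies. They make no claim for a fixed small $m$. The factor of about 2 in Theorem 3.2 and the complexity of deterministic methods with single queries remain open.

## REFERENCES

[1] Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan: Even faster accelerated coordinate descent using non-uniform sampling. In: Proc. 33rd Internat. Conf. Machine Learning, 2016.

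[2] Y. Arjevani, O. Shamir: Communication complexity of distributed convex learning and optimization. In: Adv. Neural Inform. Process. Systems 28, 2015.

[3] L. Chen, R. Peng, D. Wang: $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629.

[4] Y. Drori, A. Taylor: On the oracle complexity of smooth strongly convex minimization. J. Complexity *68* (2022), 101590.

[5] G. E. Forsythe, E. G. Straus: On best conditioned matrices. Proc. Amer. Math. Soc. *6* (1955), 340–345.

[6] P. Giselsson, S. Boyd: Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Automat. Control *62* (2017), 532–544.

[7] U. Haagerup: Solution of the similarity problem for cyclic representations of $C^*$-algebras. Ann. of Math. *118* (1983), 215–240.

[8] B. He: A new method for a class of linear variational inequalities. Math. Programming *66* (1994), 137–144.

[9] A. S. Nemirovsky, D. B. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley, New York 1983.

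[10] J. V. Outrata, J. Jarušek: On Fenchel dual schemes in convex optimal control problems. Kybernetika *18* (1982), 1, 1–21.

[11] I. P. A. Papadopoulos, M. Hintermüller: Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622.

[12] J. Park: Additive Schwarz methods for fourth-order variational inequalities. arXiv:2301.07260.

[13] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié: Optimal algorithms for smooth and strongly convex distributed optimization in networks. In: Proc. 34th Internat. Conf. Machine Learning, 2017.

[14] T. I. Seidman: How violent are fast controls? Math. Control Signals Systems *1* (1988), 89–95.

[15] A. Shapiro: Optimal block diagonal $l_2$-scaling of matrices. SIAM J. Numer. Anal. *22* (1985), 81–94.

[16] M. V. Solodov, P. Tseng: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. *34* (1996), 1814–1830.

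[17] B. Woodworth, N. Srebro: Tight complexity bounds for optimizing composite objectives. In: Adv. Neural Inform. Process. Systems 29, 2016.
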